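# On the best possible robustness of offspring mean estimators based on the generation sizes of a supercritical Galton–Watson process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how robust a consistent estimator of the offspring mean can be when only generation sizes are observed. The model is assumed to have means bounded away from 1 and bounded third moments, and to contain a suitable smooth one-parameter family. A compact family of supercritical Poisson laws is an example. The offspring law is perturbed by $\delta$ in total variation, subject to a bound on its $p$th moment, and the asymptotic effect on the estimator is measured in the Prohorov metric. The optimal Hölder exponent in $\delta$ is $p/3$ for $1\le p\le 3/2$, it is $1/2$ for $3/2\le p\le2$, and it is $1-1/p$ for $p\ge2$. For $3/2\le p<2$ the square root is missed by a factor $\exp\{(c+o(1))\sqrt{\log(1/\delta)}\}$, and we identify $c$. The Lotka–Nagaev estimator is of optimal order for $p\ge 2$. For $1<p<2$ its exponent can be improved, but not by an estimator that discards the early generations.

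## 1 Introduction

Consider a Galton–Watson process with a single ancestor,
$$
Z_0:=1,\qquad Z_n:=\sum_{i=1}^{Z_{n-1}}X_{n-1,i},
$$
where the family sizes $X_{k,i}$ are independent with a common law $\mu$ on $\mathbb N_0$ of mean $m_\mu\in(1,\infty)$. The Lotka–Nagaev estimator of $m_\mu$ is $\widehat m_n:=Z_n/Z_{n-1}$, with $\widehat m_n:=0$ if $Z_{n-1}=0$.

Schuhmacher, Sturm and Zähle [12] studied its qualitative robustness in the sense of Hampel [5]. They proved that the laws of $\widehat m_n$ depend equicontinuously on $\mu$ exactly on the locally uniformly integrating sets of supercritical offspring laws. In particular, a bound on the $p$th moment is enough if $p>1$, but not if $p=1$. This leaves open whether another estimator could do better with the same data, and by how much.

Several robust alternatives have been proposed. Stoimenova et al. [14] use trimmed likelihoods. Sriram and Vidyashankar [13] and González et al. [4] use minimum distance methods, whose theory rests on observing individual family sizes. Generation sizes carry much less information. Lockhart [9] showed that, under mild conditions, they do not allow one to distinguish consistently between offspring laws with the same mean, variance and lattice. Braunsteins et al. [1] extended this to controlled branching processes. These results concern fixed pairs of laws. We are not aware of an earlier determination of the best modulus of robustness for estimators based on generation sizes.

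The aim of this article is to find that modulus. We fix a model $\mathcal M$, subject to the moment and smoothness conditions (A1) and (A2) below, on which the estimator has to be consistent. The data may come from any law $\nu$ within total variation distance $\delta$ of some $\mu\in\mathcal M$ whose $p$th moment is at most a given constant. For large $n$, the worst-case Prohorov distance between the laws of the estimator under $\mu$ and $\nu$ is then $\delta^{\kappa+o(1)}$, with $\kappa$ as follows.

| | $1<p\le 3/2$ | $3/2\le p\le2$ | $p\ge2$ |
|---|---|---|---|
| Lotka–Nagaev estimator | $1-1/p$ | $1-1/p$ | $1-1/p$ |
| best estimator using only late generations | $1-1/p$ | $1-1/p$ | $1-1/p$ |
| best estimator using $Z_0,\dots,Z_n$ | $p/3$ | $1/2$ | $1-1/p$ |

If $p=1$, or if $\nu$ is only required to have a finite mean, the best exponent is $1/3$. In this case the result also holds uniformly in $n$. For all $p\in[1,2)$ the best exponent is attained by a single estimator, which under the model is almost surely equal to $\widehat m_n$ from some time on.

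Our lower bounds use Le Cam's two-point method [7]. As is usual in robust statistics (see, e.g., [2]), two model laws are contaminated so that they become hard to tell apart. Following Lockhart's idea, we match only two moments. The additional work is to hide the generations in which the central limit theorem does not yet apply. The cost of doing so produces the exponent $p/3$ and the transition at $p=3/2$.

## 2 Main results and discussion

Let $\mathcal N$ be the set of laws on $\mathbb N_0$ with finite mean. For $\mu\in\mathcal N$ let $\mathbb P^\mu$ be the law of the process, and put $M_p(\mu):=\sum_kk^p\mu(k)$. We write $\|\cdot\|$ for the $\ell^1$-norm of a signed measure and $d_{\rm TV}(\mu,\nu):=\frac12\|\mu-\nu\|$. The Prohorov metric for laws on $\mathbb R_+$ is
$$
\rho(P,Q):=\inf\{\varepsilon>0:\ P[F]\le Q[F^\varepsilon]+\varepsilon\text{ for all Borel sets }F\},
$$
where $F^\varepsilon$ is the closed $\varepsilon$-neighbourhood of $F$.

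Throughout, the model $\mathcal M\subset\mathcal N$ satisfies the following conditions, where $a:=\inf_{\mathcal M}m_\mu$ and $b:=\sup_{\mathcal M}m_\mu$.

**(A1)** $a>1$ and $\sup_{\mathcal M}M_3(\mu)<\infty$.

**(A2)** There are $b'<b$, $C<\infty$ and laws $\mu^{(\lambda)}\in\mathcal M$ with mean $\lambda\in(b',b)$ such that for all $\lambda,\lambda'\in(b',b)$,
$$
\Big(\sum_k\Big(\sqrt{\mu^{(\lambda)}(k)}-\sqrt{\mu^{(\lambda')}(k)}\Big)^2\Big)^{1/2}+\sum_kk^3\big|\mu^{(\lambda)}(k)-\mu^{(\lambda')}(k)\big|\le C|\lambda-\lambda'|.
$$

For $p\ge1$ and $\sup_{\mathcal M}M_p(\mu)<K<\infty$, let
$$
\mathcal N_p:=\{\nu\in\mathcal N:M_p(\nu)\le K\}.
$$
For $p>3$ this presupposes that the $p$th moments are bounded on $\mathcal M$. For $p=1$ we also allow $K=\infty$, that is, $\mathcal N_1=\mathcal N$.

**Definition 2.1.** An *estimator* is a sequence $T=(T_n)$, where $T_n$ is a nonnegative function of $(Z_0,\dots,Z_n)$ that vanishes on $\{Z_{n-1}=0\}$. It is *consistent* if
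$$
\mathbb P^\mu[Z_{n-1}>0,\ |T_n-m_\mu|>\varepsilon]\to0\qquad\text{for all }\mu\in\mathcal M,\ \varepsilon>0.
$$
It is *late* if $T_n$ depends only on $(Z_{s_n},\dots,Z_n)$ for some deterministic $s_n\to\infty$. Its *modulus of robustness* is
$$
\omega_p(T,\delta):=\limsup_{n\to\infty}\ \sup\big\{\rho(\mathbb P^\mu\circ T_n^{-1},\mathbb P^\nu\circ T_n^{-1}):\ \mu\in\mathcal M,\ \nu\in\mathcal N_p,\ d_{\rm TV}(\mu,\nu)\le\delta\big\}.
$$
We denote by $\omega_p^*(\delta)$ the infimum of $\omega_p(T,\delta)$ over all consistent $T$.

This quantifies the uniform asymptotic robustness of [12, Definition 5.1], with the unperturbed law confined to the model. In the infimum, $T$ may depend on $p$, $K$ and $\delta$. From now on, $L:=\log(1/\delta)$.

**Theorem 2.2.** *Assume (A1) and (A2), and fix $p$ and $K$. There are $c,C>0$ such that the following assertions hold as $\delta\downarrow0$.*

*(i) If $1\le p<3/2$, then $c\,\delta^{p/3}\le\omega_p^*(\delta)\le C\delta^{p/3}L^3$.*

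*(ii) If $3/2\le p<2$, then*
$$
\omega_p^*(\delta)=\delta^{1/2}\exp\Big\{\big(\tfrac12+o(1)\big)\sqrt{L\log b}\Big\}.
$$

*(iii) If $p\ge2$, then $c\,\delta^{1-1/p}\le\omega_p^*(\delta)\le\omega_p(\widehat m,\delta)\le C\delta^{1-1/p}$.*

One motivation for the Lotka–Nagaev estimator in [12] is that often only the most recent generations are observed. In that situation its exponent cannot be improved, however slowly $s_n$ grows.

**Theorem 2.3.** *Assume (A1) and (A2), and let $1<p<2$. There are $c,C>0$ such that, for all small $\delta$ and all consistent late estimators $T$,*
$$
\omega_p(T,\delta)\ge c\,\delta^{1-1/p}/L,\qquad\text{whereas}\qquad\omega_p(\widehat m,\delta)\le C\delta^{1-1/p}.
$$

We next define the estimator behind the upper bounds for $p<2$. Fix $A\ge1$ and call an index $k\ge1$ *regular* if
$$
Z_k>0\quad\text{and}\quad|Z_{k+1}-\widehat m_kZ_k|\le A\sqrt{Z_k}.
$$
Let $J_n$ be the largest $j\in\{0,\dots,n-1\}$ such that at least $0.99j$ of the indices $1,\dots,j$ are regular. On $\{Z_{n-1}>0\}$, the *capped Lotka–Nagaev estimator* is
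$$
T_n^*:=\min\Big\{\widehat m_n,\ \min_{\sqrt{J_n}<k\le n}\Big(\widehat m_k+\frac{k^2}{\sqrt{Z_{k-1}}}\Big)\Big\}.
$$
The residuals that define regularity are of the kind used in Heyde's variance estimator [6]. Comparing confidence bounds across scales is in the spirit of Lepski's method [8].

**Theorem 2.4.** *Assume (A1). There is a constant $A$, depending only on $\mathcal M$, such that the following assertions hold.*

*(i) For every $\mu\in\mathcal M$, $\mathbb P^\mu$-almost surely $T_n^*=\widehat m_n$ for all large $n$. In particular, $T^*$ is consistent.*

*(ii) For all small $\delta$, all $\mu\in\mathcal M$ and all $\nu\in\mathcal N$ with $d_{\rm TV}(\mu,\nu)\le\delta$,*
$$
\sup_{n\ge1}\rho\big(\mathbb P^\mu\circ (T_n^*)^{-1},\mathbb P^\nu\circ (T_n^*)^{-1}\big)\le2\delta^{1/3}L^3.
$$

*(iii) For every $p\in[1,2)$ and every admissible $K$, the modulus $\omega_p(T^*,\delta)$ satisfies the upper bound in Theorem 2.2(i) or (ii), respectively.*

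**Example 2.5.** The Poisson laws with means in $[a,b]\subset(1,\infty)$, $a<b$, satisfy (A1) and (A2), as one sees by differentiating in the mean. So do the geometric laws with these means and, if $b<2$, the laws on $\{0,2\}$.

In the Poisson model, suppose that family sizes were observed. Minus the logarithm of the fraction of childless individuals converges on survival to $-\log\nu(0)$, which is within $C\delta$ of $m_\mu$. With generation sizes alone and no moment bound on $\nu$, the order $\delta$ deteriorates to $\delta^{1/3}$. ◇

**Remark 2.6.** We do not know the correct powers of $L$ in Theorems 2.2(i) and 2.3. For $p>1$ we determine only the asymptotic modulus, and not the supremum over all $n$. Our value of $A$ is very large, and $T^*$ is meant to show that the lower bounds are sharp rather than for practical use. ◇

We end this section with the idea of the proofs. It takes about $\varepsilon^{-2}$ parents to resolve a difference $\varepsilon$ between two means. Once the population exceeds $1/\delta$, outliers are typically present and can conceal that difference forever. The useful generations are therefore those with sizes between $\varepsilon^{-2}$ and $1/\delta$. They can be lost in two ways.

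- A single family of size $1/\delta$ makes the process skip all of them. Under the moment bound this can have probability of order $\varepsilon^{-2}\delta^p$.
- Each of them happens to contain an outlier. This has probability roughly $\exp\{-\log^2(\varepsilon^2/\delta)/(2\log b)\}$.

Equating these probabilities with $\varepsilon$ gives parts (i) and (ii) of Theorem 2.2. For $p\ge2$, the moment bound already limits the shift of the mean to order $\delta^{1-1/p}\le\delta^{1/2}$.

Section 3 collects auxiliary estimates. The lower bounds are proved in Section 4 and the upper bounds in Section 5.

## 3 Auxiliary lemmas about perturbed Galton–Watson processes

We call $(\mu,\nu)$ a *$\delta$-pair* if $\mu\in\mathcal M$, $\nu\in\mathcal N$ and $d_{\rm TV}(\mu,\nu)\le\delta$. The case $\nu=\mu$ is included. For such a pair we write $m:=m_\mu$, and we let $(X,X')$ be a coupling of $\nu$ and $\mu$ with $\mathbb P[X\ne X']\le\delta$. By $S_N$ we denote a sum of $N$ independent copies of $X$. Further, $v:=\sup_{\mathcal M}M_2(\mu)$, and $q_\nu$ is the extinction probability under $\mathbb P^\nu$.

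The positive constants $c,C$ may change from line to line. They may depend on $\mathcal M$, $p$, $K$ and on auxiliary constants fixed earlier, but not on $\delta$, the pair, $n$, $N$ or the estimator. All statements are for sufficiently small $\delta$, with the same uniformity.

The first lemma is a quantitative form of [12, Lemmas 3.2–3.4].

**Lemma 3.1.** *There are $\gamma\in(0,1)$ and $a_1>1$ such that, for all $\delta$-pairs and all $n$,*
$$
|q_\mu-q_\nu|\le C\delta,\qquad0\le q_\nu-\mathbb P^\nu[Z_n=0]\le\gamma^n,\qquad\mathbb P^\nu[0<Z_n\le a_1^{n/2}]\le8\gamma^{n/2}.
$$

**Proof.** Let $f_\nu$ be the generating function of $\nu$ and $f_\nu^{(n)}$ its $n$th iterate. Put $a_1:=(a+2)/3$, and fix $u\in(0,1/2]$ with $a_1u<1$ and $vu/2\le(a-1)/3$. We have $1-f_\mu(1-u)\ge au-vu^2/2$ and $|f_\mu-f_\nu|\le\delta$. Hence $1-f_\nu(1-u)\ge a_1u$ for small $\delta$, and by concavity
$$
1-f_\nu(1-x)\ge a_1x\qquad\text{for }x\in[0,u].\tag{1}
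$$
Thus $q_\nu<1-u$ and $f_\nu(1-u)\le\gamma(1-u)$, where $\gamma:=(1-a_1u)/(1-u)$. By convexity,
$$
|f_\nu(s)-q_\nu|\le\gamma|s-q_\nu|\qquad\text{for }s\in[0,1-u].\tag{2}
$$
Iterating (2) from $s=0$ gives the second assertion. Taking $s=q_\mu$ gives $|q_\mu-q_\nu|\le\delta+\gamma|q_\mu-q_\nu|$, and hence the first.

For the third, let $j:=\lfloor n/2\rfloor$ and $x:=ua_1^{-j}$. By (1), $f_\nu^{(j)}(1-x)\le1-u$. So (2) yields
$$
\tfrac14\,\mathbb P^\nu[0<Z_n\le1/x]\le f_\nu^{(n)}(1-x)-f_\nu^{(n)}(0)\le2\gamma^{n-j}.
$$
It remains to note that $1/x\ge a_1^{j+1}\ge a_1^{n/2}$. □

We record a consequence. Suppose that the event $\{Z_{n-1}>0,\ |T_n-m|>\varepsilon\}$ has probability at most $\varepsilon$ under both $\mathbb P^\mu$ and $\mathbb P^\nu$. Under either measure, the law of $T_n$ is then within Prohorov distance $\varepsilon$ of the law of $m\mathbf 1_{\{Z_{n-1}>0\}}$. Therefore
$$
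\rho(\mathbb P^\mu\circ T_n^{-1},\mathbb P^\nu\circ T_n^{-1})\le2\varepsilon+C\delta+\gamma^{n-1}.\tag{3}
$$

**Lemma 3.2.** *For all $\delta$-pairs, $N\ge1$ and $x>0$, the following assertions hold.*

*(i) $\mathbb P[S_N/N\le m-\sqrt{v\delta}-x/\sqrt N]\le e^{-x^2/(2v)}$.*

*(ii) $\mathbb P[S_N/N>m+x/\sqrt N]\le N\delta+e^{-x^2/(2v)}+CN^{-1/2}x^{-3}$.*

*(iii) If $p>1$ and $\nu\in\mathcal N_p$, then $|m_\nu-m|\le K^{1/p}\delta^{1-1/p}$. If in addition $p\le2$, then $\mathbb E|S_N-Nm_\nu|^p\le CN$.*

**Proof.** (i) The variable $Y:=X'\mathbf 1_{\{X=X'\}}$ satisfies $0\le Y\le X$, $\mathbb EY^2\le v$ and $\mathbb EY\ge m-\sqrt{v\delta}$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we have $\mathbb Ee^{-s(Y-\mathbb EY)}\le e^{s^2v/2}$ for $s\ge0$. Now apply Chernoff's bound.

(ii) Replacing $\nu$ by $\mu$ changes the probability by at most $N\delta$. Let $S_N'$ be the resulting sum and $\sigma^2\le v$ the variance of $\mu$. We may assume $\sigma>0$. The non-uniform Berry–Esseen inequality [11] states that
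$$
\big|\mathbb P[S_N'-Nm>y\sigma\sqrt N]-(1-\Phi(y))\big|\le\frac{C\,\mathbb E|X'-m|^3}{\sigma^3\sqrt N(1+|y|)^3}
$$
with an absolute constant $C$, where $\Phi$ is the standard normal distribution function. Take $y=x/\sigma$.

(iii) The first bound is Hölder's inequality on $\{X\ne X'\}$. The second follows from the von Bahr–Esseen inequality [15], which says that $\mathbb E|\sum\xi_i|^p\le2\sum\mathbb E|\xi_i|^p$ for independent centred $\xi_i$ and $1\le p\le2$. □

The next lemma shows that a perturbation cannot raise $S_N/N$ by much more than $\sqrt\delta$ without spreading it out. It needs no moment bound on $\nu$. The proof uses Esseen's characteristic function method [3].

**Lemma 3.3.** *For every $A\ge1$ there is $C_A$ such that, for all $\delta$-pairs, $N\ge1/\delta$ and $y\ge m+C_A\sqrt\delta$,*
$$
\mathbb P\big[|S_N-yN|\le A\sqrt N\big]\le0.9.
$$

**Proof.** Suppose that the probability exceeds $0.9$. Let $r:=2A\sqrt N$, and let $\varphi$ be the characteristic function of $\nu$. For $0\le t\le1/r$,
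$$
|\varphi(t)|^N\ge\mathbb E\cos(t(S_N-yN))\ge0.9\cos(1/2)-0.1>e^{-3/8},
$$
so $N(1-|\varphi(t)|^2)\le3/4$. Let $Y$ be the difference of two independent copies of $X$. Averaging over $t$ gives
$$
N\,\mathbb E\Big[1-\frac{\sin(Y/r)}{Y/r}\Big]\le\frac34.
$$
The function $1-(\sin u)/u$ is at least $\min\{u^2,1\}/7$ everywhere, and at least $0.9$ for $|u|\ge10$. Hence
$$
\mathbb E\min\{Y^2,r^2\}\le21A^2,\qquad N\,\mathbb P[|Y|>10r]\le5/6.
$$
Since $\mathbb P[X\le r]\ge1-\delta-b/r\ge5/6$, it follows that $\mathbb P[X>11r]\le1/N$. So, with probability at least $1/4$, the sum $S_N$ equals the corresponding sum $\bar S_N$ of copies of $\bar X:=\min\{X,11r\}$.

We have $\operatorname{Var}\bar X\le\frac12\mathbb E\min\{Y^2,121r^2\}\le CA^2$. Splitting according to whether $X=X'$ gives
$$
\mathbb E\bar X\le m+\delta\,\mathbb E\bar X+(\delta\operatorname{Var}\bar X)^{1/2},
$$
so $\mathbb E\bar X\le m+CA\sqrt\delta$. By Chebyshev's inequality and $N\ge1/\delta$, there is $C'$ such that $\bar S_N/N\le m+C'A\sqrt\delta$ with probability at least $0.9$. The same bound then holds for $S_N/N$ with probability at least $0.15$. If $C_A>(C'+1)A$, this event is disjoint from the one in the statement, a contradiction. □

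## 4 Proof of the lower bounds

**Lemma 4.1.** *Let $(\mu_0,\nu_0)$ and $(\mu_1,\nu_1)$ be $\delta$-pairs with $\nu_i\in\mathcal N_p$ and $m_{\mu_1}-m_{\mu_0}=\varepsilon\in(0,1]$. Let $T$ be consistent. Suppose that, for all large $n$, the two measures $\mathbb P^{\nu_i}[T_n\in\cdot\,,Z_{n-1}>0]$ have a common minorant of mass at least $\pi$. Then*
$$
\omega_p(T,\delta)\ge\min\{\varepsilon/4,\ \pi/2-C\delta\}.
$$

**Proof.** Suppose that $\omega_p(T,\delta)<r<\varepsilon/4$. For large $n$,
$$
\mathbb P^{\mu_i}[|T_n-m_{\mu_i}|\le r]\le\mathbb P^{\nu_i}[|T_n-m_{\mu_i}|\le2r]+r.
$$
The left-hand side tends to $1-q_{\mu_i}$, and the event on the right is contained in $\{Z_{n-1}>0\}$. By Lemma 3.1,
$$
\limsup_n\mathbb P^{\nu_i}[Z_{n-1}>0,\ |T_n-m_{\mu_i}|>2r]\le r+C\delta.
$$
Every real number is more than $2r$ away from one of the two means. Thus $\pi\le2r+2C\delta$. □

All lower bounds come from one construction. Fix $g\in(1,b)$, $\lambda\in(\max\{b',g\},b)$ and a small $\zeta\in(0,1)$. Put
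$$
h:=\lfloor\zeta\delta^{-1/p}\rfloor,\qquad H:=\lceil1/\delta\rceil,\qquad\eta:=\delta/4,\qquad\eta':=\zeta\delta^p/4.
$$
Let $\varepsilon=\varepsilon(\delta)\to0$ be positive and such that
$$
\theta:=\frac{\varepsilon}{\eta h}\le\theta_0,
$$
where $\theta_0\le1/3$ is a constant chosen in Lemma 4.3. Set $\mu_0:=\mu^{(\lambda)}$ and $\mu_1:=\mu^{(\lambda+\varepsilon)}$.

We first match two moments. With $\mathsf e_k$ the point mass at $k$, let
$$
\alpha_0:=(1-u_0)\mu_0+u_0\mathsf e_h,\qquad\alpha_1:=(1-u_1)\mu_1+u_1\mathsf e_{2h}.
$$
In terms of $x_i:=u_ih/\varepsilon$, equality of the first two moments means that
$$
x_0\Big(1-\frac{m_{\mu_0}}h\Big)-x_1\Big(2-\frac{m_{\mu_1}}h\Big)=1,
$$
$$
x_0\Big(1-\frac{M_2(\mu_0)}{h^2}\Big)-x_1\Big(4-\frac{M_2(\mu_1)}{h^2}\Big)=\frac{M_2(\mu_1)-M_2(\mu_0)}{\varepsilon h}.
$$
By (A2), the last right-hand side is $O(1/h)$. As $\delta\to0$, the system therefore tends to a nonsingular one with solution $(2,1/2)$. So it has a solution with $0<u_i\le3\varepsilon/h=3\theta\eta\le\eta$.

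Next we add the same outliers to both laws. Let $U$ and $V$ be uniform on $\{1,\dots,h\}$ and $\{H+1,\dots,2H\}$, respectively. For a finite measure $\Lambda$, let ${\rm CP}(\Lambda):=e^{-\|\Lambda\|}\sum_j\Lambda^{*j}/j!$ be the compound Poisson law. Define
$$
\nu_i:=\alpha_i*{\rm CP}(\eta U)*{\rm CP}(\eta'V),\qquad i=0,1.
$$
Then $d_{\rm TV}(\mu_i,\nu_i)\le u_i+\eta+\eta'\le\delta$. Moreover $M_p(\alpha_i)\le M_p(\mu_i)+C\zeta$, and both compound Poisson factors have $p$th moment at most $C\zeta$, where $C$ does not depend on $\zeta$. By Minkowski's inequality we can fix $\zeta$ so small that $\nu_0,\nu_1\in\mathcal N_p$.

Let $Q_N:=\nu_0^{*N}\wedge\nu_1^{*N}$ be the common part of the two transition laws from state $N$. Put $\chi(t):=\min\{t,t^{-1/2}\}$.

**Lemma 4.2.** *For $N\ge1$ and $t:=\eta N$ we have, with constants independent of $\theta_0$,*
$$
Q_N[[gN,\infty)]\ge(1-e^{-cN})\big(1-C\varepsilon\sqrt N-C\theta\chi(t)\big),\tag{4}
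$$
$$
Q_N[[gN,\infty)]\ge(1-e^{-t})\big(1-C\theta\chi(t)\big)-e^{-cN},\tag{5}
$$
$$
Q_N[[H,\infty)]\ge(1-e^{-\eta'N})(1-C\theta t).\tag{6}
$$

**Proof.** The signed measure $D:=\alpha_0-\alpha_1$ has vanishing moments of orders $0$, $1$ and $2$. By (A2) and $u_i\le3\varepsilon/h$,
$$
\sum_kk|D(k)|\le C\varepsilon,\qquad\sum_kk^3|D(k)|\le C\varepsilon h^2.\tag{7}
$$
Let $\Delta:=\mathsf e_1-\mathsf e_0$. Iterating the identity $\mathsf e_k=\mathsf e_0+\Delta*\sum_{i<k}\mathsf e_i$ gives
$$
\mathsf e_k=\mathsf e_0+k\Delta+\tbinom k2\Delta^{*2}+\Delta^{*3}*R_k,
$$
where $R_k$ is a nonnegative measure of mass $\binom k3$. Consequently
$$
D=\Delta*D_1=\Delta^{*3}*D_3\quad\text{with}\quad\|D_1\|\le C\varepsilon,\quad\|D_3\|\le C\varepsilon h^2.
$$

The law $U^{*j}$ is log-concave, hence unimodal. Its largest atom is at most $C/(h\sqrt j)$ with an absolute constant $C$; see [10]. Thus $\|\Delta*U^{*j}\|\le C/(h\sqrt j)$. For $j=1,2$ we use $D_1$. For $j\ge3$ we use $D_3$ and assign $\lfloor j/3\rfloor$ factors $U$ to each $\Delta$. Together with telescoping, this gives
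$$
\|U^{*j}*(\alpha_0^{*N}-\alpha_1^{*N})\|\le N\|U^{*j}*D\|\le C\theta t\,j^{-3/2},\qquad j\ge1.\tag{8}
$$
For $j=0$, subadditivity of the squared Hellinger distance and (A2) give
$$
\|\alpha_0^{*N}-\alpha_1^{*N}\|\le\|\mu_0^{*N}-\mu_1^{*N}\|+2N(u_0+u_1)\le C\varepsilon\sqrt N+12\theta t.\tag{9}
$$

Now write
$$
\nu_i^{*N}=\sum_{j\ge0}e^{-t}\frac{t^j}{j!}\,{\rm CP}(N\eta'V)*U^{*j}*\alpha_i^{*N}.
$$
If $P$ is Poisson with mean $t$, then $\mathbb E(1+P)^{-2}\le2t^{-2}$. Hence $\mathbb E(1+P)^{-3/2}\le C\min\{1,t^{-3/2}\}$. By (8) and (9), the mass of $Q_N$ is at least $1-C\varepsilon\sqrt N-C\theta\chi(t)$. Using only the terms with $j\ge1$, we see that it is also at least $1-e^{-t}-C\theta\min\{t^2,t^{-1/2}\}$. Since $\nu_0^{*N}[[0,gN)]\le e^{-cN}$ by Lemma 3.2(i), we obtain (4) and (5).

For (6), expand ${\rm CP}(N\eta'V)$ and keep the terms with at least one factor $V$. They have total weight $1-e^{-\eta'N}$ and are supported in $[H,\infty)$. Furthermore,
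$$
\|V*(\alpha_0^{*N}-\alpha_1^{*N})\|\le2N\|D_1\|/H\le C\theta t.\qquad\square
$$

Define
$$
\pi(N):=\inf_n\sum_{z_1,\dots,z_n\ge1}\ \prod_{i=1}^nQ_{z_{i-1}}(z_i),\qquad z_0:=N.
$$
Started from $N$, the two path laws up to any time have a common minorant of mass at least $\pi(N)$, carried by paths that are not extinct. In particular, Lemma 4.1 applies with $\pi=\pi(1)$.

**Lemma 4.3.** *The constant $\theta_0$ can be chosen so that the following assertions hold, where $N_*:=\theta_0^2\varepsilon^{-2}$.*

*(i) $\pi(N)\ge c$ for all $N\ge1/\delta$.*

*(ii) If $\varepsilon\le\delta^{1/3}$, then $\pi(1)\ge c\prod_{i\ge0}(1-\exp\{-\eta N_*g^i\})$.*

*(iii) If $\varepsilon\le\delta^{1/3}$ and $N_*\le1/\delta$, then $\pi(1)\ge c\,\delta^pN_*$.*

**Proof.** Choose nonempty sets $I_N\subset\mathbb N$ and put $w(N):=Q_N[I_N]$. By induction on the number of steps, $\pi(N_0)$ is at least the infimum of $\prod_{i\ge0}w(N_i)$ over all sequences with $N_{i+1}\in I_{N_i}$.

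First take $I_N=[gN,\infty)$. Every such sequence grows at least geometrically, so
$$
\sum_i\chi(\eta N_i)\le C,\qquad\sum_{i:N_i\le N_*}\varepsilon\sqrt{N_i}\le C\theta_0.
$$
For small $\theta_0$, (4) therefore shows that the factors with $N_i\le N_*$ have product at least $\frac12\prod_i(1-e^{-cg^i})\ge c$.

For $N\ge\delta^{-1/2}$ and small $\delta$ we have $e^{-cN}\le\theta_0(1-e^{-t})\chi(t)$. Decreasing $\theta_0$ if necessary, we deduce from (5) that for every $x\ge\delta^{-1/2}$,
$$
\prod_{i:N_i\ge x}w(N_i)\ge\frac12\prod_{i\ge0}\big(1-e^{-\eta xg^i}\big).
$$
The choices $x=1/\delta$ and $x=N_*$ give (i) and (ii).

For (iii), change $I_N$ to $[H,\infty)$ when $N_*<N<H$. A sequence visits this range at most once. By (6), the corresponding factor is at least $\eta'N_*/4$ if $\theta_0$ is small. The factors before and after it have product at least $c$, as above. □

**Proof of the lower bounds in Theorem 2.2.** (i) Take $\varepsilon=\delta^{p/3}$. Then $\theta=O(\delta^{p/3+1/p-1})\to0$, because $p/3+1/p\ge2/\sqrt3>1$. Also $N_*\le1/\delta$. Lemma 4.3(iii) gives $\pi(1)\ge c\delta^{p/3}$, and Lemma 4.1 gives the claim.

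(ii) Take $\varepsilon=\delta^{1/2}e^{s\sqrt L}$ with $0<s<\frac12\sqrt{\log g}$. Then $\theta\to0$, because $p<2$. Write $\eta N_*=e^{-y}$, so that $y=2s\sqrt L+O(1)$. In Lemma 4.3(ii), each factor with $i\le y/\log g$ is at least $e^{-y}g^i/2$, and the other factors have product at least $c$. Hence
$$
\pi(1)\ge\exp\Big\{-\frac{y^2}{2\log g}-C(1+y)\Big\}=\delta^{2s^2/\log g+o(1)}.
$$
Since $2s^2/\log g<1/2$, this exceeds $\varepsilon$ for small $\delta$. Lemma 4.1 yields $\omega_p^*(\delta)\ge\varepsilon/4$. The claim follows because $g$ can be taken arbitrarily close to $b$.

(iii) Take $\varepsilon=\theta_0\eta h$, which is of order $\delta^{1-1/p}$. Since $p\ge2$, we have $\varepsilon\le\delta^{1/2}$ and $\eta N_*\ge1$. Thus $\pi(1)\ge c$ by Lemma 4.3(ii), and again $\omega_p^*(\delta)\ge\varepsilon/4$. □

**Proof of the lower bound in Theorem 2.3.** Take $\varepsilon=\theta_1\eta h/L$ with a small constant $\theta_1\le\theta_0$. The laws $\nu_0$ and $\nu_1$ have a common mean $\tilde m$, which tends to $\lambda$ as $\delta\to0$. Let $k$ be the least integer with $\eta\tilde m^k\ge1$, so that $k\le CL$.

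By (7), we can couple $\nu_0$ and $\nu_1$ with expected absolute difference at most $C\varepsilon$. Use independent copies of this coupling as family sizes to build processes $Z$ and $Z'$ with offspring laws $\nu_0$ and $\nu_1$. Then
$$
\mathbb E|Z_{j+1}-Z_{j+1}'|\le\tilde m\,\mathbb E|Z_j-Z_j'|+C\varepsilon\tilde m^j,
$$
and therefore $\mathbb E|Z_k-Z_k'|\le C\varepsilon k\tilde m^{k-1}\le C\theta_1h$.

Let $W_j:=Z_j/\tilde m^j$. Lemma 3.2(iii) gives $\mathbb E|W_{j+1}-W_j|^p\le C\tilde m^{-j(p-1)}$, so $\mathbb EW_k^p\le C$. Since $\mathbb EW_k=1$, Hölder's inequality shows that $\mathbb P[W_k\ge1/2]\ge c$. Two applications of Markov's inequality now show that, with probability at least $c$, the pair $(N,N')=(Z_k,Z_k')$ satisfies
$$
1/2\le\eta N\le C,\qquad|N-N'|\le C\theta_1h.
$$
The constants do not depend on $\theta_1$. As $\eta h\to0$, we then also have $1/4\le\eta N'\le C$.

For such $N$ and $N'$,
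$$
\nu_0^{*N}\ge c\,U*\alpha_0^{*N},\qquad\nu_1^{*N'}\ge c\,U*\alpha_1^{*N'}.
$$
By (8), and for small $\theta_1$,
$$
\|U*\alpha_0^{*N}-U*\alpha_1^{*N'}\|\le C\theta+\frac2h\,m_{\alpha_1}|N-N'|\le C\theta_1\le1.
$$
Thus $\nu_0^{*N}\wedge\nu_1^{*N'}$ has mass at least $c$. All but $e^{-cN}$ of this mass lies in $[gN,\infty)\subset[1/\delta,\infty)$.

Averaging over the coupling, we find that the laws of $Z_{k+1}$ and $Z_{k+1}'$ have a common minorant of mass at least $c$ on $[1/\delta,\infty)$. By Lemma 4.3(i), for every $n>k$ the laws of $(Z_{k+1},\dots,Z_n)$ and $(Z_{k+1}',\dots,Z_n')$ have a common minorant of mass at least $c$, carried by paths that are not extinct. For large $n$, a late estimator depends only on these generations. Lemma 4.1 gives $\omega_p(T,\delta)\ge\varepsilon/4\ge c\delta^{1-1/p}/L$. □

## 5 Proof of the upper bounds

**Proof of the upper bounds in Theorems 2.2(iii) and 2.3.** Let $p>1$. The laws in $\mathcal N_p$ that occur in a $\delta$-pair form a uniformly integrating set. By Lemma 3.2(iii), their means are bounded away from 1. By [12, Theorem 4.1(ii)], $\widehat m_n\to m_\nu$ in probability given $Z_{n-1}>0$, uniformly on any such set. So (3) applies for large $n$ with $\varepsilon=2K^{1/p}\delta^{1-1/p}$. □

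It remains to prove Theorem 2.4, which contains the other upper bounds. Choose $B\ge1$ with $2(v/B^2)^{1/400}\le b^{-4}$, and set
$$
A:=B\big(1+\sqrt{b+B}\big).
$$
Let $F_j$ be the event that $Z_j>0$ and fewer than $0.99j$ of the indices $1,\dots,j$ are regular.

**Lemma 5.1.** *For all $\mu\in\mathcal M$ and $j\ge1$ we have $\mathbb P^\mu[F_j]\le b^{-4(j+1)}$.*

**Proof.** Call $k$ *atypical* if $Z_{k-1}>0$ and $|\widehat m_k-m|>B/\sqrt{Z_{k-1}}$. Given $Z_0,\dots,Z_{k-1}$, this has probability at most $v/B^2$. If $Z_k>0$ and neither $k$ nor $k+1$ is atypical, then
$$
\sqrt{Z_k}\,|\widehat m_{k+1}-\widehat m_k|\le B+B\sqrt{\widehat m_k}\le A,
$$
so $k$ is regular. On $F_j$, more than $j/200\ge(j+1)/400$ of the indices $1,\dots,j+1$ are therefore atypical. A union bound over the set of these indices gives $\mathbb P^\mu[F_j]\le2^{j+1}(v/B^2)^{(j+1)/400}$. □

**Proof of Theorem 2.4(i).** We combine the Borel–Cantelli lemma with Lemma 5.1, Lemma 3.1 and Chebyshev's inequality. Almost surely on survival, for all large $k$,
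$$
J_k=k-1,\qquad Z_k>a_1^{k/2},\qquad|\widehat m_k-m|\le k/\sqrt{Z_{k-1}}.
$$
In particular $\widehat m_k\to m>1$, so $k/\sqrt{Z_{k-1}}$ is eventually decreasing. For large $n$ and $\sqrt{n-1}<k\le n$ it follows that
$$
\widehat m_n-\widehat m_k\le2k/\sqrt{Z_{k-1}}\le k^2/\sqrt{Z_{k-1}}.
$$
Hence $T_n^*=\widehat m_n$. On extinction, both estimators are eventually zero. □

For the rest of this section, let
$$
\delta^{1/2}L^3\le\varepsilon\le\delta^{1/3}L^3,\qquad N_1:=L^5\varepsilon^{-2},\qquad j_0:=\lfloor L/(4\log b)\rfloor.
$$
Note that $\delta^{-2/3}/L\le N_1\le1/(\delta L)$. Let $\ell:=\lceil C_1L\rceil$, where $C_1\ge1$ is so large that $\ell\ge j_0$ and
$$
\sum_{i\ge\ell}8\gamma^{i/2}\le\delta,\qquad(i+1)^2a_1^{-i/4}\le\delta\quad\text{for all }i\ge\ell.\tag{10}
$$
Call an index $k$ *good* if $Z_{k-1}\ge N_1$ and $\widehat m_k\le m+\varepsilon/2$. By Lemma 3.2(ii),
$$
\mathbb P[S_N/N>m+\varepsilon/2]\le\delta N+e^{-L^5/(8v)}+C\varepsilon L^{-10}\le2\delta N\qquad\text{for }N\ge N_1,\tag{11}
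$$
where the last step uses $\delta N_1\ge\varepsilon L^{-4}$. The next lemma shows that one good index controls the estimator at all later times.

**Lemma 5.2.** *For every $\delta$-pair there is an event $E$ with $\mathbb P^\nu[E]\ge1-\varepsilon/2$ on which the following assertions hold.*

*(i) Either $Z_\ell=0$ or $Z_\ell\ge1/\delta$.*

*(ii) If $k\le\ell+1$ is good, then $|T_n^*-m|\le\varepsilon$ for all $n\ge\max\{k,j_0+1\}$.*

**Proof.** Put $j_1:=400\ell$. Call $i$ *misleading* if it is regular, $Z_i\ge1/\delta$ and $\widehat m_i>m+\varepsilon/2$. Let $E$ be the intersection of the following events.

- (E1) For all $i\ge\ell$, either $Z_i=0$ or $Z_i>a_1^{i/2}$.
- (E2) $F_{j_0}$ does not occur.
- (E3) $\widehat m_i+i^2/\sqrt{Z_{i-1}}\ge m-\sqrt{v\delta}$ for all $i>\sqrt{j_0}$ with $Z_{i-1}>0$.
- (E4) $Z_{i+1}>Z_i$ whenever $Z_i\ge N_1$.
- (E5) For all $j\ge j_1$, at most $0.95j$ of the indices $1,\dots,j$ are misleading.
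- (E6) $Z_i<N_1$ for all $i\le\sqrt{j_1}$.

We first bound the probabilities of the complements. For (E1), Lemma 3.1 and (10) give the bound $\delta$. For (E3), Lemma 3.2(i) gives $\sum_{i>\sqrt{j_0}}e^{-i^4/(2v)}\le\delta$. Until (E4) is first violated, each state $N\ge N_1$ is visited at most once. So Lemma 3.2(i) gives the bound $\sum_{N\ge N_1}e^{-cN}\le\delta$ for (E4).

By Lemma 3.3, the conditional probability given $Z_0,\dots,Z_i$ that $i$ is misleading is at most $0.9$. The Azuma–Hoeffding inequality then gives the bound $\sum_{j\ge j_1}e^{-j/200}\le\delta$ for (E5).

By [12, Lemma 3.5], the laws of $(Z_1,\dots,Z_j)$ under $\mathbb P^\mu$ and $\mathbb P^\nu$ have total variation distance at most $\delta\sum_{i<j}b^i$. With Lemma 5.1 this gives the bound $C\delta^{3/4}$ for (E2). With Markov's inequality under $\mathbb P^\mu$ it gives the bound $e^{C\sqrt L}(\varepsilon^2+\delta)$ for (E6). The sum of the six bounds is $o(\varepsilon)$.

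Assertion (i) follows from (E1) and (10). Now let $k$ and $n$ be as in (ii). By (E4), $Z_{i-1}\ge N_1$ for all $i\ge k$. We claim that
$$
i^2/\sqrt{Z_{i-1}}\le\varepsilon/2\qquad\text{for all }i\ge k.\tag{12}
$$
For $i\le\ell+1$ the left-hand side is at most $(\ell+1)^2L^{-5/2}\varepsilon$, which proves the claim for small $\delta$. For larger $i$ use (E1) and (10).

By (E2) we have $J_n\ge j_0$. So (E3) shows that the inner minimum in $T_n^*$ is at least $m-\sqrt{v\delta}$. By (E3) and (12), $\widehat m_n\ge m-\sqrt{v\delta}-\varepsilon/2$. Hence $T_n^*\ge m-\varepsilon$.

For the opposite inequality it suffices, by (12), to find $i\in[k,n]$ with $i>\sqrt{J_n}$ and $\widehat m_i\le m+\varepsilon/2$. If $J_n<j_1$, then (E6) allows us to take $i=k$. If $J_n\ge j_1$, there are at least $0.98J_n$ regular indices in $(J_n/100,J_n]$. Each of them exceeds both $\ell+1$ and $\sqrt{J_n}$, and satisfies $Z_i\ge1/\delta$. By (E5), one of them is not misleading, and this index has the required properties. □

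**Proof of Theorem 2.4(ii).** Let $\varepsilon=\delta^{1/3}L^3$. Use independent copies of $(X,X')$ as family sizes to build processes $Z$ and $Z'$ with offspring laws $\nu$ and $\mu$. Let $\tau:=\inf\{i:Z_i'\ge N_1\}$. Then $\mathbb E[Z_i';\,i\le\tau]\le bN_1$ for every $i$. Consider the following three events.

- The processes differ by time $\min\{\tau,\ell\}+1$. This has probability at most $\delta(\ell+1)bN_1$.
- The processes differ by time $j_0$. This has probability at most $C\delta^{3/4}$.
- We have $\tau\le\ell$, and $\tau+1$ is not good for $Z'$. By (11), this has probability at most $2\delta\,\mathbb E[Z_\tau';\,\tau\le\ell]\le2\delta(\ell+1)bN_1$.

Their total probability is at most $C\delta^{1/3}\le\varepsilon$. So, with probability at least $1-2\varepsilon$, none of them occurs and both processes satisfy the conclusions of Lemma 5.2. We work on this event.

If $\tau>\ell$, then $Z_\ell=Z_\ell'=0$ by Lemma 5.2(i), and the processes agree at all times. If $\tau\le\ell$, the two values of $T_n^*$ agree for $n\le\max\{\tau+1,j_0\}$. For larger $n$, both are within $\varepsilon$ of $m$ by Lemma 5.2(ii). In all cases they differ by at most $2\varepsilon$, so the Prohorov distance is at most $2\varepsilon$. □

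Under a moment bound it is much less likely that there is no good index. Let $R$ be the event that $Z_\ell\ge1/\delta$ and no index $k\le\ell+1$ is good. The two terms in the next lemma correspond to the two mechanisms described in Section 2.

**Lemma 5.3.** *Let $1<p<2$ and $\beta>b$, and put $y:=-\log(8\beta^2\delta N_1)$. For all $\delta$-pairs with $\nu\in\mathcal N_p$,*
$$
\mathbb P^\nu[R]\le CL\delta^pN_1+\exp\Big\{-\frac{y^2}{2\log\beta}\Big\}.
$$

**Proof.** For small $\delta$ we have $y>0$ and $m_\nu\le(b+\beta)/2$. On $\{S_N>\beta N\}$ we therefore have $S_N\le C(S_N-Nm_\nu)$. Lemma 3.2(iii) gives
$$
\mathbb E[S_N^p;\,S_N>\beta N]\le C_2N.\tag{13}
$$
Put $N_2:=1/(8\beta\delta)$ and
$$
G(x):=\prod_{i\ge0}\min\{1,\beta^ix/N_2\},\qquad\Psi(x):=G(x)+2\beta C_2N_2^{-p}x.
$$
The function $G$ is nondecreasing and equals 1 on $[N_2,\infty)$. For $x\le N_2$ it satisfies $G(x)=(x/N_2)G(\beta x)$. Keeping only its first two factors shows that $G(x)\le\beta(x/N_2)^p$ for all $x\ge0$.

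Let $N_1\le N<N_2$ and $\Gamma:=\{S_N/N>m+\varepsilon/2\}$. We split according to whether $S_N\le\beta N$, and use (11) and (13). This gives
$$
\mathbb E[G(S_N);\Gamma]\le2\delta N\,G(\beta N)+\beta C_2N_2^{-p}N\le G(N)+\beta C_2N_2^{-p}N
$$
and
$$
\mathbb E[S_N;\Gamma]\le2\beta\delta N^2+(\beta N)^{1-p}C_2N\le N/2.
$$
Consequently
$$
\mathbb E[\Psi(S_N);\Gamma]\le\Psi(N).\tag{14}
$$

Let $\tau_1$ and $\tau_2$ be the first times at which $Z_i\ge N_1$ and $Z_i\ge N_2$, respectively. After $\tau_1$, the population increases as long as no good index occurs. Consider the process $\Psi(Z_i)$, started at $\tau_1$, set to zero from the first good index on, and stopped at $\tau_2$. By (14) it is a nonnegative supermartingale. On $R$ we have $\tau_1\le\tau_2\le\ell$, and its final value is at least 1. Hence
$$
\mathbb P^\nu[R]\le\mathbb E^\nu[\Psi(Z_{\tau_1});\tau_1\le\ell]\le\Psi(\beta N_1)+\sum_{i=1}^\ell\mathbb E^\nu[\Psi(Z_i);\,Z_{i-1}<N_1,\ Z_i>\beta N_1].
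$$
Since $\Psi(x)\le C\delta^px^p$ for $x\ge1$, each summand is at most $C\delta^pN_1$ by (13). Finally,
$$
G(\beta N_1)=\exp\Big\{-\sum_{i\ge0}(y-i\log\beta)_+\Big\}\le\exp\Big\{-\frac{y^2}{2\log\beta}\Big\}.\qquad\square
$$

**Proof of Theorem 2.4(iii).** The case $p=1$ follows from part (ii). For $p>1$ fix $\beta>b$.

If $1<p<3/2$, take $\varepsilon=\delta^{p/3}L^3$. Then $L\delta^pN_1=\delta^{p/3}$ and $y\ge cL$. So $\mathbb P^\nu[R]=o(\varepsilon)$ by Lemma 5.3.

If $3/2\le p<2$, take $\varepsilon=\delta^{1/2}e^{s\sqrt L}$ with $s>\frac12\sqrt{\log\beta}$. Then
$$
L\delta^pN_1\le L^6\delta^{1/2}e^{-2s\sqrt L},\qquad y=2s\sqrt L-O(\log L).
$$
The second term in Lemma 5.3 is thus $\delta^{2s^2/\log\beta-o(1)}=o(\delta^{1/2})$. Again $\mathbb P^\nu[R]=o(\varepsilon)$.

In both cases, Lemma 5.2 shows that for all $n\ge\ell+1$,
$$
\mathbb P^\nu[Z_{n-1}>0,\ |T_n^*-m|>\varepsilon]\le\mathbb P^\nu[E^c]+\mathbb P^\nu[R]\le\varepsilon.
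$$
This includes the case $\nu=\mu$, so (3) yields $\omega_p(T^*,\delta)\le3\varepsilon$. In the second case, $s$ can be taken arbitrarily close to $\frac12\sqrt{\log b}$ by choosing $\beta$ close to $b$. This completes the proofs of Theorems 2.4 and 2.2. □
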